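\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{\hskip 1em Theorem}
\newtheorem{lemma}{\hskip 1em Lemma}
\newtheorem{remark}{\hskip 1em Remark}
\newtheorem{definition}{\hskip 1em Definition}

\begin{document}

\title{A Short Proof of the Rate--Reliability Bounds for Deterministic Identification over Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rate--reliability bounds of Liu, Yao, Yan, Ma and Hu for deterministic identification (DID) over a binary symmetric channel (BSC) with crossover probability in $(0,1/2)$. The smaller of the two error constraints is $\exp(-\Theta(n^\alpha))$, their sum stays bounded away from one, and constants may depend on those in these two assumptions. One argument covers every $\alpha\in[0,1]$. Achievability takes a single application of Hoeffding's inequality. The converse punctures the code at random and tests one codeword against a mixture of others. No limit theorem, Stirling estimate or sphere-packing bound is used. The same argument shows that the gap to capacity is at least of order $n^{-(1-\alpha)/2}$, which matches achievability up to a logarithmic factor.
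\end{abstract}

\section{Introduction}

In alarm, control and authentication systems, a receiver often has only one question: was a particular message sent? Ahlswede and Dueck~\cite{AD} studied this task as \emph{identification via channels} and proved that randomized encoders support doubly exponentially many messages.

Without encoder randomness one obtains \emph{deterministic identification} (DID), whose code size over a discrete memoryless channel is singly exponential. The DID capacity of the binary symmetric channel (BSC) is one bit~\cite{JaJa}, and general channels are treated in~\cite{AC,SPBD,CDBW1}. Colomer, Deppe, Boche and Winter~\cite{CDBW2} bounded the rate in terms of the error exponents.

For the BSC, Liu, Yao, Yan, Ma and Hu~\cite[Theorem~1]{Liu} stated binary-entropy bounds on the optimal rate when the smaller error constraint is $\exp(-\Theta(n^\alpha))$, $0\le\alpha\le1$. Their achievability proof decodes with Hamming shells and has three cases, based on large deviations, moderate deviations and normal approximation. Their converse derives a minimum distance from a total variation estimate and applies the Hamming bound.

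A revised version~\cite{LiuRev} is the work closest to ours. It keeps the three cases, but also gives a finite-blocklength construction from Hoeffding's inequality. Its converse obtains the minimum distance from a short likelihood-ratio bound. It then applies the Hamming bound and lower estimates of ball volumes, separately for $0<\alpha<1$, $\alpha=1$ and $\alpha=0$. At $\alpha=0$ it gives a nontrivial upper bound only when the errors are small enough to force distance three.

In this paper, we prove the theorem of~\cite{Liu} for all $\alpha\in[0,1]$ at once. As in~\cite{LiuRev}, the sum of the error constraints stays bounded away from one, and the constants may depend on those in the hypotheses. Our achievability proof only streamlines known ideas: a Gilbert code~\cite{Gilbert,JaJa}, ball decoders (see~\cite[Sec.~5.1]{Survey}), and Hoeffding's inequality as in~\cite{LiuRev}. The converse takes a different route, which to our knowledge is new. It consists of a pigeonhole step and one convexity lemma, and it needs no minimum distance, ball volumes, rounding or division into regimes. It includes the constant errors left out in~\cite{LiuRev}. For $\alpha<1$ it also raises the necessary gap to capacity from order $n^{-(1-\alpha)}\log n$ to order $n^{-(1-\alpha)/2}$.

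The ingredients of the converse have precedents. The pigeonhole step is Singleton's puncturing argument~\cite{Singleton} with a random set of coordinates. Testing one message against mixtures of the others appears in a criterion of Watanabe, discussed in~\cite[Sec.~III]{CDBW1}. Second moments of mixture likelihood ratios are a standard tool in detection problems~\cite{ABDL}, and our monotonicity step is an elementary analogue of Kahane's convexity inequality~\cite{Kahane}.

\section{Problem Formulation}

\subsection{Deterministic Identification Codes}

Let $W=\mathrm{BSC}(\delta)$ with $0<\delta<1/2$. For $u\in\mathbb F_2^n$, let $B_u=W^n(\cdot\mid u)$ be the law of the word obtained by flipping each bit of $u$ independently with probability $\delta$. We identify a word with its support in $\{1,\dots,n\}$ and write $d$ for Hamming distance. The logarithm $\log$ and the binary entropy $h$ are in base two.

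\begin{definition}[DID Code]
An $(n,N,\lambda_1,\lambda_2)$ DID code assigns to each of $N$ messages a codeword $u_j\in\mathbb F_2^n$ and a decoding region $D_j\subseteq\mathbb F_2^n$, so that
\[
B_{u_j}(D_j^c)\le\lambda_1,\qquad B_{u_k}(D_j)\le\lambda_2\quad(k\ne j).
\]
\end{definition}

\subsection{Second-Order DID Asymptotics}

Given error constraints $\lambda_{1,n},\lambda_{2,n}$, let $R_m(n)$ be the supremum of $\frac1n\log N$ over all $(n,N,\lambda_{1,n},\lambda_{2,n})$ DID codes, and put $\eta_n=\min\{\lambda_{1,n},\lambda_{2,n}\}$. We study the gap $1-R_m(n)$ when $-\ln\eta_n\asymp n^\alpha$. This means that for some constants $a,b>0$ and all large $n$,
\begin{equation}\label{eq:scale}
a n^\alpha\le-\ln\eta_n\le b n^\alpha .
\end{equation}
Since $a$ may be decreased, we take $a\le1$. The converse also uses the nontriviality condition
\begin{equation}\label{eq:nontrivial}
\lambda_{1,n}+\lambda_{2,n}\le1-\varepsilon
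\end{equation}
for some $\varepsilon\in(0,1)$ and all large $n$. Vanishing errors satisfy it with $\varepsilon=1/2$. The condition is left unstated in~\cite{Liu} and is explicit in~\cite{LiuRev}. Remark~\ref{rem:hyp} shows that it cannot simply be dropped.

\subsection{Auxiliary Results}

We use three standard facts. First, Hoeffding's inequality~\cite{Hoeffding} states that if $T$ is a sum of $n$ independent $[0,1]$-valued variables and $r>0$, then each of the events $T\ge\mathbb ET+r$ and $T\le\mathbb ET-r$ has probability at most $e^{-2r^2/n}$.

Second, for $0<\rho\le1/2$, a Hamming ball of radius $\rho n$ has at most $2^{nh(\rho)}$ points. Indeed, each word of weight at most $\rho n$ has probability at least $2^{-nh(\rho)}$ under $\mathrm{Bernoulli}(\rho)^n$.

Third, concavity of the logarithm gives, for $0\le x\le1$,
\begin{equation}\label{eq:h}
h(x)\le2\log\bigl(\sqrt x+\sqrt{1-x}\bigr)\le2\log(1+\sqrt x)\le3\sqrt x .
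\end{equation}

\section{Second-Order DID Asymptotics of the BSC}

The outer bounds in the following theorem are those of~\cite[Theorem~1]{Liu}. The intermediate bound is what our converse gives directly.

\begin{theorem}[Rate--Reliability Bounds]\label{thm:main}
Let $0<\delta<1/2$ and $\alpha\in[0,1]$, and assume \eqref{eq:scale} and \eqref{eq:nontrivial}. Then for all sufficiently large $n$,
\begin{align}
R_m(n)&\ge1-h\!\left(\frac{C_1}{n^{(1-\alpha)/2}}\right),\label{eq:lower}\\
R_m(n)&\le1-\frac{c}{n^{(1-\alpha)/2}}\le1-h\!\left(\frac{C_2}{n^{1-\alpha}}\right),\label{eq:upper}
\end{align}
where
\[
C_1=\frac{\sqrt{2b}}{1-2\delta},\qquad c=\frac{\delta\varepsilon^2\sqrt a}{64},\qquad C_2=\frac{c^2}{9}.
\]
If $\alpha=1$ and $C_1>1/2$, we replace $C_1$ by $1/2$, so that \eqref{eq:lower} is the trivial bound $R_m(n)\ge0$.
\end{theorem}

\begin{remark}
Put $E(n)=n^{-1}\ln(1/\eta_n)$. For $\alpha<1$, the theorem places $1-R_m(n)$ between constant multiples of
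\[
\sqrt{E(n)}\qquad\text{and}\qquad\sqrt{E(n)}\,\log\frac1{E(n)} .
\]
The dependence of $C_2$ on $\varepsilon$ is removed in Remark~\ref{rem:const}.
\end{remark}

\noindent\emph{Proof of achievability.}
Let $\rho=C_1n^{(\alpha-1)/2}$. Apart from the trivial case just mentioned, $\rho\le1/2$ for large $n$. Take as codebook a maximal set of words with pairwise distances greater than $\rho n$. By maximality, the balls of radius $\rho n$ around the codewords cover $\mathbb F_2^n$, so $N\ge2^{n(1-h(\rho))}$. Give the codeword $u$ the decoding region
\[
\{y:d(y,u)\le n\delta+r\},\qquad r=\tfrac12(1-2\delta)\rho n .
\]
If the codeword $v$ is sent and $Y$ is received, then $d(Y,u)$ is a sum of $n$ independent bits, and its mean is $n\delta+(1-2\delta)d(u,v)$. This equals $n\delta$ if $v=u$ and exceeds $n\delta+2r$ otherwise. By Hoeffding's inequality, both error probabilities are at most $e^{-2r^2/n}=e^{-bn^\alpha}\le\eta_n$. This proves \eqref{eq:lower}.\qed

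\medskip
\noindent\emph{Proof of converse.}
Let $I$ be a random subset of $\{1,\dots,n\}$ that contains each coordinate independently with probability $p\in(0,1)$. In a large code, some codeword can usually be turned into another by changing bits inside $I$. The next lemma shows that such changes are hard to detect, however they are chosen.

\begin{lemma}\label{lem:mix}
For each $J\subseteq\{1,\dots,n\}$, choose any subset $S(J)\subseteq J$. Let $P=B_0$ and $Q=\sum_J\mathbb P(I=J)\,B_{S(J)}$. Then for every $D\subseteq\mathbb F_2^n$,
\[
\bigl(P(D)-Q(D)\bigr)^2\le\bigl(e^{np^2/\delta}-1\bigr)\min\{P(D^c),Q(D)\}.
\]
\end{lemma}

\begin{proof}
Write $\chi^2(Q\|P)=\sum_y(Q(y)-P(y))^2/P(y)$. By Cauchy--Schwarz on $D^c$ and on $D$, the left side is at most $P(D^c)\chi^2(Q\|P)$ and at most $Q(D)\chi^2(P\|Q)$. So it suffices to bound both divergences by $e^{np^2/\delta}-1$.

For $Y\sim P$, the ratios $L_i=W(Y_i|1)/W(Y_i|0)$ are independent and positive, with mean one, and
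\[
Z:=\frac{Q(Y)}{P(Y)}=\sum_J\mathbb P(I=J)\prod_{i\in S(J)}L_i .
\]
The two divergences equal $\mathbb E\varphi(Z)-1$ for the convex functions $\varphi(z)=z^2$ and $\varphi(z)=1/z$ on $(0,\infty)$.

Adding an element $i\in J\setminus S(J)$ to one set $S(J)$ cannot decrease $\mathbb E\varphi(Z)$. Indeed, it changes $Z$ to $Z+A(L_i-1)$, where $A\ge0$ does not involve $L_i$. Let $Z_1$ be $Z$ with $L_i$ replaced by $1$. Since $\varphi$ is convex and $\varphi'(Z)$ is nondecreasing in $L_i$,
\begin{align*}
\varphi\bigl(Z+A(L_i-1)\bigr)-\varphi(Z)&\ge A\varphi'(Z)(L_i-1)\\
&\ge A\varphi'(Z_1)(L_i-1),
\end{align*}
and the last expression has mean zero by independence.

We may therefore assume that $S(J)=J$ for all $J$. Then $P=\mathrm{Bernoulli}(\delta)^n$ and $Q=\mathrm{Bernoulli}(q)^n$, where $q=\delta+(1-2\delta)p\in[\delta,1-\delta]$. The two divergences are now
\[
\left(1+\frac{(1-2\delta)^2p^2}{x(1-x)}\right)^n-1,\qquad x\in\{\delta,q\}.
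\]
As $x(1-x)\ge\delta(1-\delta)\ge\delta(1-2\delta)^2$, both are at most $e^{np^2/\delta}-1$.
\end{proof}

Now set $p=4c\,n^{(\alpha-1)/2}$, and suppose that some code has $N\ge2^ne^{-np/4}$ messages. Call a message \emph{isolated} if no other message has a codeword that agrees with its own outside $I$. At most $2^{n-|I|}$ messages are isolated. Hence some fixed message is isolated with probability
\[
\theta\le\frac{\mathbb E\,2^{n-|I|}}{N}=\frac{(2-p)^n}{N}\le e^{-np/4}.
\]
After translating all codewords and decoding regions, we may assume that its codeword is $0$. Let $D$ be its decoding region.

Whenever this message is not isolated, let $S(I)\subseteq I$ be the codeword of another message. Otherwise let $S(I)=\emptyset$. In Lemma~\ref{lem:mix} we then have $P(D^c)\le\lambda_{1,n}$ and $Q(D)\le\lambda_{2,n}+\theta$, so
\begin{equation}\label{eq:key}
\varepsilon-\theta\le P(D)-Q(D)\le\sqrt{(\eta_n+\theta)\bigl(e^{np^2/\delta}-1\bigr)} .
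\end{equation}

Put $t=c\sqrt a\,n^\alpha$, so that $np^2/\delta=\varepsilon^2t/4$. From $c\le\sqrt a\le1$ and $\alpha\le1$ we get $t\le an^\alpha$ and $t\le np/4$, and thus $\eta_n+\theta\le2e^{-t}$. By convexity, $e^{\varepsilon^2t/4}-1\le\frac{\varepsilon^2}{4}(e^t-1)$. So \eqref{eq:key} gives $\varepsilon-\theta\le\varepsilon/\sqrt2$, which is false for large $n$ because $\theta\le e^{-c\sqrt n}$.

For large $n$, every code therefore has $N<2^ne^{-np/4}$, and $R_m(n)\le1-p/4$. This is the first inequality in \eqref{eq:upper}. The second is \eqref{eq:h} with $x=C_2n^{\alpha-1}$.\qed

\medskip
This completes the proof of Theorem~\ref{thm:main}. The remaining remarks compare its statement with those of~\cite{Liu,LiuRev}.

\begin{remark}[Constants]\label{rem:const}
For $\alpha<1$, the first inequality in \eqref{eq:upper} implies the outer bound for large $n$ with \emph{any} fixed $C_2>0$, since $h(C_2x)=o(\sqrt x)$ as $x\to0$. For $\alpha=1$, the proof also works with $c=\delta\sqrt a/64$: then $np^2/\delta=t/4$, and the right side of \eqref{eq:key} tends to zero. So $C_1$ and $C_2$ need depend only on $\delta$ and on the constants in \eqref{eq:scale}.

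The statement in~\cite{Liu} mentions only $\delta$. However, the values of $C_1$ in its proof involve the scaling constants, and~\cite{LiuRev} states this dependence. Some such dependence is necessary: at $\alpha=1$ the bound \eqref{eq:lower} tends to one as $b\to0$, so no single $C_2$ serves for all exponents. We have not optimized $c$, and we do not claim the particular constant for $\alpha=1$ or the finite-blocklength packing bound added in~\cite{LiuRev}.
\end{remark}

\begin{remark}[Range of Errors]\label{rem:hyp}
Without \eqref{eq:nontrivial} the converse is false for every $\alpha$. All $2^n$ words, each with itself as its only accepted output, form a code of rate one for $\lambda_{1,n}=1-(1-\delta)^n$ and $\lambda_{2,n}=(1-\delta)^{n^\alpha}$.

Under \eqref{eq:nontrivial}, a minimum-distance bound cannot give the whole case $\alpha=0$. For $\lambda_{1,n}=\lambda_{2,n}=\delta$, two words at distance one form a valid code, with decoders that read the coordinate where they differ. The proof above covers such errors with no extra step.
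\end{remark}

\section{Conclusion}

We proved the rate--reliability bounds for DID over the BSC by one argument for all $\alpha\in[0,1]$, assuming $-\ln\eta_n\asymp n^\alpha$ and an error sum bounded away from one. A ball decoder gives achievability, and random puncturing gives the converse. Comparing a codeword with a mixture of others also shows that $n^{-(1-\alpha)/2}$ is the order of the gap to capacity, up to a factor $O(\log n)$. We leave open whether this logarithm is needed for $\alpha<1$.

\end{document}
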